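# Neural Collapse in Multi-Marginal Inverse Optimal Transport Beyond Affine Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neg-MMIOT-CL learns representations by fitting an entropic three-marginal transport plan to anchor-positive-negative triplets. Nguyen, Nguyen, Ishwar and Aeron proved that Neural Collapse (NC) is a global minimizer when the cost-shaping function is affine, and left other costs open. We show that for every cost with a negative Lipschitz derivative, NC is the *unique* global minimizer once the entropic regularization $\varepsilon$ is small enough. For convex costs, the threshold can be chosen independently of the number of classes $K$, the class size and the dimension, and it is infinite in the affine case. A threshold is necessary: every non-affine convex cost has parameters at which NC is not optimal. For the logistic cost with small temperature $\tau$ and large $K$, the transition occurs at $\varepsilon\approx\max\{e^{-1/\tau},1/\log_2K\}$, up to a power of $\tau$ in the first term and a factor $1+o(1)$ in the second.

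## 1 Introduction

Contrastive learning (CL) seeks representations that align similar samples and separate dissimilar ones. With balanced classes, many CL losses are minimized by Neural Collapse: each class shrinks to a point, and these points form a simplex Equiangular Tight Frame (ETF) [2, 3, 4].

Inverse optimal transport (OT) methods instead train a transport plan to match a target coupling [5]. Neg-MMIOT-CL [1] does this for triplets, with a cost obtained by applying a decreasing function $\psi$ to a difference of similarities. Theorem 3.4 of [1] shows that *some* global minimizer exhibits NC when $\psi(t)=-t$. For other costs, including the logistic cost $\log(1+e^{-t})$ used in its experiments, that paper proves only stationarity and poses global optimality as an open problem.

The difficulty is that the cost enters the loss with both signs. Even a convex $\psi$ need not give a loss that is convex in the Gram matrix, so symmetrization is unavailable. Our **main contributions** are as follows.

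1. **General costs.** For every $\psi$ with a negative Lipschitz derivative and all small $\varepsilon$, the global minimizers are exactly the NC configurations (Theorem 3.3). Convexity is not needed.
2. **Uniform thresholds.** For convex $\psi$ we give two quantitative sufficient conditions (Theorem 3.4). One has explicit numerical constants. The other is uniform in the number of classes and contains the theorem of [1] as its zero-curvature case.
3. **Sharpness.** Among convex costs, only affine ones make NC optimal for all parameters (Proposition 3.5). For the logistic cost, both sufficient conditions are nearly matched by counterexamples (Proposition 3.6 and Corollary 3.7).

**Related work:** Appendix A compares these results with earlier ones and credits the tools we use.

## 2 Neg-MMIOT-CL with a general cost-shaping function

**Notation:** Let $[N]^3_{\ne}$ be the set of triplets of distinct indices in $[N]=\{1,\dots,N\}$. Let $\Pi$ be the set of probability mass functions (PMFs) on $[N]^3_{\ne}$ with three uniform marginals. An array is *additive* if it has the form $f_i+g_j+h_k$. An additive array has the same mean under every element of $\Pi$. We put $\rho(s)=e^s-1-s\ge0$. Unless stated otherwise, $c,C>0$ are absolute constants and $A\lesssim B$ means $A\le CB$.

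**Problem Setting:** Sample $i$ has label $y_i$ and embedding $z_i\in\mathbb S^{d-1}$. A pair of distinct samples is *positive* if their labels agree and *negative* otherwise. The target $\tilde P$ is uniform on
$$\mathcal A=\{(i,j,k)\in[N]^3_{\ne}:y_i=y_j\ne y_k\}.$$
For $\tau,\varepsilon>0$ and $Z=(z_1,\dots,z_N)$, the objective of [1] is $L(Z)=\mathrm{KL}(\tilde P\|P^Z)$, where
$$P^Z=\arg\min_{P\in\Pi}\sum P_{ijk}\big(\mathsf C_{ijk}+\varepsilon\log P_{ijk}\big),\qquad \mathsf C_{ijk}=\psi\Big(\frac{\langle z_i,z_j\rangle-\langle z_i,z_k\rangle}{\tau}\Big).$$

## 3 Optimal Representation Geometry for Non-Affine Costs

Assumptions A1–A3 are those of [1] and hold throughout. Assumption A4 replaces the requirement that $\psi$ be affine. All proofs are in Appendix B.

**A1: Balanced classes.** There are $K\ge2$ classes with $b\ge2$ samples each, so $N=bK$.

**A2: Unconstrained features.** The unit vectors $z_i$ are the optimization variables.

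**A3: Dimension.** $d\ge K-1$.

**A4: Smooth decreasing cost.** On $I=[-2/\tau,2/\tau]$, the derivative $\psi'$ is negative and $M$-Lipschitz. Only the values on $I$ affect $L$, so when using A4 we extend $\psi$ outside $I$ by its tangent lines.

Define
$$x_{ij}=\frac{K-1}{K}\langle z_i,z_j\rangle+\frac1K-\mathbf 1(y_i=y_j).$$
Then $x_{ij}\in[-2,0]$ on positive pairs and $x_{ij}\in[-1,1]$ on negative pairs. We call $Z$ an *NC configuration* if $x\equiv0$, that is, if the classes collapse to unit vectors with mutual inner products $-1/(K-1)$. We say that *NC is the unique minimizer* if the global minimizers of $L$ are exactly these configurations. Their common cost, plan and loss are denoted by $\mathsf C^*$, $P^*$ and $L^*$.

Set
$$T=\frac{K}{(K-1)\tau},\qquad \phi(s)=\frac{\psi(0)-\psi(Ts)}{\varepsilon},\qquad D_{ijk}=x_{ij}-x_{ik}.$$
With $t^*_{ijk}=\mathbf 1(y_i=y_j)-\mathbf 1(y_i=y_k)$, the change in cost is
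$$\delta:=(\mathsf C^*-\mathsf C)/\varepsilon=\phi(t^*+D)-\phi(t^*).$$

The *type* $\mathsf t$ of a triplet is its label pattern: $112$ (the set $\mathcal A$), $121$, $111$, $122$ or $123$. Empty types are ignored. The uniform PMF on each type belongs to $\Pi$. We write $\mathbb E_{\mathsf t}$ for its expectation and $m_{\mathsf t}$ for the $P^*$-mass of the type.

The first lemma expresses the excess loss through the log-ratio of the two plans.

**Lemma 3.1.** *We have $P^*\propto e^{\phi(t^*)}$, and*
$$m_{112}:m_{121}:(m_{111}+m_{122}+m_{123})=e^{\phi(1)}:e^{\phi(-1)}:r,\qquad K-1\le r\le 2K-2. \tag{1}$$
*The array $R=\log(P^Z/P^*)$ has the form $R_{ijk}=\delta_{ijk}+f_i+g_j+h_k$, and*
$$L-L^*=m_{112}\mathbb E_{112}\rho(R)+\sum_{\mathsf t\ne112}m_{\mathsf t}\big(\mathbb E_{\mathsf t}e^R-1-\mathbb E_{112}R\big), \tag{2}$$
$$L-L^*=\sum_{\mathsf t}m_{\mathsf t}\mathbb E_{\mathsf t}\rho(R)+\sum_{\mathsf t\ne112}m_{\mathsf t}\big(\mathbb E_{\mathsf t}\delta-\mathbb E_{112}\delta\big). \tag{3}$$
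*Moreover, every additive $F$ satisfies*
$$L-L^*\le\log\mathbb E_{P^*}e^{\delta+F}-\mathbb E_{112}(\delta+F). \tag{4}$$

The second lemma records the constraints imposed by the sphere. Let $\mu_1,\dots,\mu_K$ be the class means, $v$ the global mean, and $\sigma^2=\frac1N\sum_i|z_i-\mu_{y_i}|^2$. Let $\bar x$ be the mean of $x$ over negative pairs, and put $\Delta=-\mathbb E_{112}D$.

**Lemma 3.2.** *Fix any PMF on each class. Choose two distinct classes uniformly, and draw $i,j$ independently from their PMFs. Then $\mathbb E x_{ij}\ge0$. In addition,*
$$\bar x=|v|^2+\sigma^2/K,\qquad \Delta\ge|v|^2+\sigma^2.$$

**Remark.** We will choose these PMFs using the potentials $f,g,h$ of the configuration under study. This takes the place of symmetrization.

**Theorem 3.3 (General costs).** *Under A4, there is $\varepsilon_0=\varepsilon_0(\psi,\tau,K,b)>0$ such that NC is the unique minimizer whenever $\varepsilon\le\varepsilon_0$.*

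For convex costs, the dependence on the size of the problem can be removed.

**Theorem 3.4 (Convex costs).** *Assume A4, let $\psi$ be convex on $I$, and put*
$$\Lambda=1+\frac{MT}{|\psi'(0)|}+\log\frac{\psi'(0)}{\psi'(T)}.$$
*There is an absolute constant $C_0$ such that NC is the unique minimizer under either of the following conditions:*

*(a)* $\ \varepsilon M\le\psi'(0)^2/100\ $ *and* $\ \varepsilon\log(200K)\le\psi(0)-\psi(T)$;

*(b)* $\ \varepsilon M\le(2\Lambda)^{-C_0}\,\psi'(0)\psi'(T)$.

**Remarks.** Neither condition involves $b$ or $d$. Since $T\le2/\tau$, evaluating (b) at $T=2/\tau$ gives one positive threshold that works for every $K$. For affine $\psi$ we can take $M=0$, and then (b) holds for every $\varepsilon$. This recovers [1, Theorem 3.4] and adds uniqueness.

The next two results show that $\varepsilon$ must be restricted.

**Proposition 3.5.** *Let $\psi:\mathbb R\to\mathbb R$ be convex, strictly decreasing and not affine, and let $K\ge4$. For each sufficiently small $\tau$, NC is not a global minimizer for any sufficiently large $\varepsilon$.*

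**Proposition 3.6.** *Let $\psi(t)=\log(1+e^{-t})$. There is an absolute constant $C_1$ such that NC is not a global minimizer if*
$$\min\{1,\varepsilon\}\ge C_1e^{-1/\tau}\qquad\text{and}\qquad K\ge C_12^{1/\varepsilon}e^{1/\sqrt\varepsilon}.$$

**Corollary 3.7 (Logistic cost).** *Let $\psi(t)=\log(1+e^{-t})$. There is an absolute constant $C$ with the following property. For $\tau\le1/C$ and $K\ge C$, NC is the unique minimizer if*
$$\varepsilon\le\max\Big\{\tau^Ce^{-1/\tau},\ \frac{1-2e^{-1/\tau}}{\log_2(200K)}\Big\},$$
*and NC is not a global minimizer if*
$$\varepsilon\ge\max\Big\{Ce^{-1/\tau},\ \frac1{\log_2K-2\sqrt{\log_2K}}\Big\}.$$

**Remarks.** In the second regime NC is still stationary by [1, Proposition 3.5], but other configurations have smaller loss. As a numerical instance of Theorem 3.4(a), NC is the unique minimizer for the logistic cost whenever $\varepsilon\le0.01$, $\tau\le1$ and $K\le10^{14}$.

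## 4 Conclusion

The NC theorem for Neg-MMIOT-CL extends to all costs satisfying A4 when the regularization is small, and does so uniformly in the problem size for convex costs. Without a restriction on $\varepsilon$ the extension is false. We have not optimized the constants, and a power of $\tau$ separates the two sides of Corollary 3.7. For non-convex costs our threshold depends on $K$ and $b$. Imbalanced classes and the PushPull variant of [1] are not treated here.

## A Related work and further discussion

1. **Inverse OT for CL.** The pairwise formulation is due to [5]. The triplet objective is due to [1], which contains the only earlier analysis of its minimizers that we know of.
2. **Optimal geometry of CL.** NC is optimal for the supervised contrastive loss [3] and for averages of convex monotone functions of similarity differences [4]. Imbalanced and weighted settings are studied in [6, 7]. Proposition 3.5 shows that convexity and monotonicity, which suffice in [4], do not suffice here. A temperature-dependent failure of the ETF is known for the pairwise sigmoid loss [8], a different objective, where it occurs at small inverse temperature.
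3. **Tools.** The product form of entropic plans is classical [9], and Lemma 3.1 builds on the duality computation in [1, Appendix C.1]. Lemma 3.2 is the simplex bound [10], used for class means in [3, 4]. Cancelling potentials by exchanging coordinates is the idea behind cyclical monotonicity [11]. Our reweighting steps use the Gibbs variational inequality.

## B Proofs of theoretical results

Under A4 we write
$$\gamma=\phi'(0),\qquad\eta=\phi'(1),\qquad\kappa=MT^2/\varepsilon.$$
Thus $\phi$ is increasing, $\phi(0)=0$, and $\phi'$ is $\kappa$-Lipschitz. The mean of $D$ is $-\Delta$ on type $112$, $\Delta$ on type $121$, and zero on the other types.

For $p\ge0$ let $\operatorname{ent}(p)=p\log p-p+1$. Convex duality, Taylor's theorem and $\log p\le p-1$ give
$$\rho(s)\ge(p-1)s-\operatorname{ent}(p),\qquad \frac{(p-1)^2}{2\max\{1,p\}}\le\operatorname{ent}(p)\le(p-1)^2. \tag{5}$$

### B.1 Proof of Lemma 3.1

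The set $\Pi$ contains a PMF of full support. Hence $P^Z$ is the unique element of $\Pi$ of the form $\exp(-\mathsf C/\varepsilon+\text{additive})$; see [9] or [1, Appendix C.1]. The PMF proportional to $e^{\phi(t^*)}$ is constant on each type, so it lies in $\Pi$ and equals $P^*$. This also gives the form of $R$. Counting triplets gives (1) with
$$r=\frac{b-2}{N-b}+K-1+\frac{K-2}{b-1}.$$

By definition, $L-L^*=-\mathbb E_{112}R$. Adding $\mathbb E_{P^*}(e^R-1)=0$ gives (2). Since $R-\delta$ has the same mean on every type, (3) follows.

Finally, $G=\delta+F-R$ is additive. By Jensen's inequality,
$$\log\mathbb E_{P^*}e^{\delta+F}=\log\mathbb E_{P^Z}e^G\ge\mathbb E_{P^Z}G=\mathbb E_{112}G,$$
which is (4). ∎

### B.2 Proof of Lemma 3.2

Let $n_1,\dots,n_K$ be the mean embeddings under the given PMFs. Their norms are at most one, so
$$\sum_{k\ne l}\langle n_k,n_l\rangle=\Big|\sum_k n_k\Big|^2-\sum_k|n_k|^2\ge-K.$$
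This is the first claim.

The mean of $x_{ij}$ over the negatives $j$ of $i$ equals
$$\langle z_i,v\rangle+o_i/K,\qquad o_i=1-\langle z_i,\mu_{y_i}\rangle\in[0,2]. \tag{6}$$
The mean of $o_i$ is $\sigma^2$, which gives the formula for $\bar x$. The mean of $-x$ over positive pairs is $\frac{K-1}K\frac b{b-1}\sigma^2$. Adding $\bar x$ gives $\Delta\ge|v|^2+\sigma^2$. ∎

### B.3 Proof of Theorem 3.3

In this subsection constants may depend on $\psi,\tau,K,b$. In particular, $c/\varepsilon\le\phi'\le C/\varepsilon$.

Suppose $L(Z)\le L^*$, and put $\bar m=1-m_{112}$. By Lemma 3.1, $\bar m\le Ce^{-c/\varepsilon}$ and $m_{122}\ge c\bar m$. Insert $\delta=\phi'(t^*)D+O(\kappa D^2)$ into (3). The linear terms contribute a nonnegative multiple of $\Delta$. Therefore
$$\sum_{\mathsf t} m_{\mathsf t}\mathbb E_{\mathsf t}\rho(R)\le C\bar m\|x\|_\infty^2/\varepsilon.$$
For small $\varepsilon$ this forces $|R|\le1$ on $\mathcal A$. Let $s$ be the larger of $\max_{\mathcal A}|R|$ and the maximum of $R$ on type $122$. Since $\rho(u)\ge u^2/6$ for $u\ge-1$, we obtain
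$$s^2\le C\|x\|_\infty^2/\varepsilon. \tag{7}$$
It suffices to prove $\|x\|_\infty\le C\varepsilon s$, because (7) then gives $s=0$ and $x=0$ for small $\varepsilon$.

Below, primes denote other members of the same class. For a negative pair $(i,k)$, subtracting $R_{ii'k'}$ from $R_{ii'k}$ gives
$$\phi'(u)\,(x_{ik'}-x_{ik})=h_{k'}-h_k+O(s) \tag{8}$$
for some $u$. In each class choose a *representative* that minimizes $h$. Let $i,k$ be distinct representatives. The potentials cancel in $R_{ik'k}+R_{ki'i}-R_{ii'k}-R_{kk'i}$, so
$$\delta_{ik'k}+\delta_{ki'i}+(-\delta_{ii'k})+(-\delta_{kk'i})\le4s. \tag{9}$$

By (8) and the choice of representatives, the first two terms are at least $-Cs$. Since $x\le0$ on positive pairs, each of the last two is at least $\phi(1)-\phi(1-x_{ik})$. Hence $x_{ik}\le C\varepsilon s$. By Lemma 3.2, these entries have a nonnegative sum over all pairs of representatives. Thus $|x_{ik}|\le C\varepsilon s$.

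All four terms in (9) are now at least $-Cs$, so each is $O(s)$. It follows that $x_{ik'}$, $x_{i'k}$ and $x_{ii'}$ are $O(\varepsilon s)$. Equation (8) then gives $h_{k'}-h_k=O(s)$. Applying (8) with anchor $i'$ gives $x_{i'k'}=O(\varepsilon s)$.

Finally, on positive pairs $|x|$ is a fixed multiple of squared distance, so $|x_{i'i''}|\le2|x_{ii'}|+2|x_{ii''}|$. All entries of $x$ are therefore $O(\varepsilon s)$. ∎

### B.4 Proof of Theorem 3.4(a)

Now $\phi$ is concave, $0<\eta\le\gamma$, and the hypotheses read
$$\kappa\le\gamma^2/100,\qquad 200K\le e^{\phi(1)}.$$

**Step 1: reduction to one inequality per type.** Fix $\mathsf t\ne112$. Suppose that random triplets $U,U'$ are uniform on types $\mathsf t$ and $112$, respectively. Let $p$ be a random weight with $0\le p\le\bar p_{\mathsf t}$, where $\bar p_{\mathsf t}\ge1$. Put
$$\mathcal G_{\mathsf t}=\mathbb E[p(R_U-R_{U'})].$$
Apply (5) to $R_U$ with weight $p$, and to $R_{U'}$ with weight $1-(p-1)/(4\bar p_{\mathsf t})$. This gives
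$$\mathbb E_{\mathsf t}e^R-1-\mathbb E_{112}R+4\bar p_{\mathsf t}\,\mathbb E_{112}\rho(R)\ge\mathcal G_{\mathsf t}-\tfrac32\mathbb E\operatorname{ent}(p).$$

For each type we will construct $U,U',p$ such that
$$\mathcal G_{\mathsf t}\ge2\,\mathbb E\operatorname{ent}(p). \tag{10}$$
The bounds will be $\bar p_{121}=4e^{(\phi(1)-\phi(-1))/2}$ and $\bar p_{\mathsf t}=24$ otherwise. By (1) and $\phi(-1)\le-\phi(1)$,
$$\sum_{\mathsf t\ne112}4\bar p_{\mathsf t}m_{\mathsf t}\le m_{112}e^{-\phi(1)}(96r+16)\le m_{112}.$$
Thus (2) and (10) imply
$$L-L^*\ge\tfrac14\sum_{\mathsf t\ne112}m_{\mathsf t}\mathcal G_{\mathsf t}\ge0. \tag{11}$$

**Step 2: two scalar inequalities.** Let $\hat\phi$ equal $\phi$ on $(-\infty,1]$ and continue with slope $\eta$ after that. Then $\hat\phi'\ge\eta$ and $\hat\phi(s)\ge\gamma s-\kappa s^2/2$.

If $i'$ is a positive of $i$ and $j,k$ are distinct negatives of $i$, then
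$$R_{ijk}-R_{ii'k}\ge g_j-g_{i'}+\hat\phi(x_{ij}-x_{ik})+\eta x_{ik}. \tag{12}$$
Indeed,
$$-\delta_{ii'k}\ge\phi(1)-\phi(1-x_{ik})\ge\eta x_{ik}, \tag{13}$$
which proves (12) when $D=x_{ij}-x_{ik}\le1$. If $D>1$, then $1-x_{ik}\ge D$, and so $\phi(1-x_{ik})\le\phi(D)+\eta(1-x_{ik}-D)$. Inserting this into the first inequality of (13) gives (12) again.

Next we define *triangle weights*. Given $s_1,s_2,s_3$ with range $\omega$, put $\lambda=\min\{1,\gamma\omega/50\}$. If $n$ of the three values are maximal, set
$$q_e=1-\lambda+\frac{3\lambda}{n}\mathbf 1(s_e\text{ is maximal}),\qquad e=1,2,3.$$
These weights lie in $[0,3]$, have mean one and have variance at most $2\lambda^2$. They all equal one only if $\omega=0$.

Let $\varphi$ be nondecreasing, with $\varphi(s)\ge\gamma's-\kappa s^2/2$ for all $s$ and some $\gamma'\ge2\gamma/3$. Then
$$\frac16\sum_{e\ne e'}q_e\varphi(s_e-s_{e'})\ge8\lambda^2\ge\frac43\sum_e(q_e-1)^2. \tag{14}$$
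To see this, split $q_e$ into its two parts. The indicator part contributes at least
$$\tfrac\lambda2\varphi(50\lambda/\gamma)\ge\lambda^2\big(\tfrac{50}3-\tfrac{25}4\lambda\big).$$
The constant part contributes at least $-(1-\lambda)\kappa\omega^2/3\ge-\frac{25}3(1-\lambda)\lambda^2$. The sum is at least $\frac{25}3\lambda^2$.

**Step 3: construction of the weights.** In each case, draw an ordered list of distinct classes uniformly. Inside each class, independently draw a uniform ordered tuple of distinct samples, written $(i,i')$, $(j,j')$, and so on.

Let $\operatorname{clip}$ denote truncation to $[-1,1]$. For a pair $(i,i')$ define
$$\theta_i=\operatorname{clip}\big((g_i-g_{i'})/12\big),\qquad\pi_i=1+\theta_i,\qquad\Theta=\mathbb E\theta_i^2.$$
Exchanging $i$ and $i'$ reverses the sign of $\theta_i$. Hence $\pi_i$ has mean one in each class, and Lemma 3.2 gives $\mathbb E[\pi_i\pi_jx_{ij}]\ge0$. Also, for $|\xi|\le1$,
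$$(\xi+\theta_i)(g_i-g_{i'})\ge12(\xi+\theta_i)\theta_i. \tag{15}$$
This holds because $\xi+\theta_i$ is zero or has the sign of $\theta_i$ whenever clipping occurs.

*Type 123.* Draw $(i,i'),(j,j'),(k,k')$, and take $U=(i,j,k)$ and $U'=(i,i',k)$. Let $q$ be the triangle weight of $x_{ij}$ among $x_{ij},x_{ik},x_{jk}$. Put
$$\varpi=\pi_i\pi_j\pi_k,\qquad p=\varpi q,\qquad V=\mathbb E[\varpi(q-1)^2].$$
The weight $p$ is invariant under exchange of the first two pairs. Averaging over this exchange turns the last two terms of (12) into
$$\tfrac12\big[\varphi(x_{ij}-x_{ik})+\varphi(x_{ij}-x_{jk})\big]+\tfrac\eta3(x_{ij}+x_{ik}+x_{jk}),$$
where $\varphi(s)=\hat\phi(s)-\eta s/3$. Now average over all permutations of the three pairs. By (14) and Lemma 3.2, these terms contribute at least $4V$.

Symmetry also gives $\mathbb E[\varpi(q-1)(\theta_i+\theta_j+\theta_k)]=0$. Using (15) with $\xi=1$,
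$$\mathbb E[p(g_j-g_{i'})]=\mathbb E[p(g_i-g_{i'})]\ge12\,\mathbb E[p\theta_i]=12\Theta-6\,\mathbb E[\varpi(q-1)\theta_k]\ge6\Theta-\tfrac32V.$$
The last step uses $\mathbb E[\varpi\theta_k^2]=\Theta$. Hence $\mathcal G_{123}\ge6\Theta+\frac52V$. On the other hand,
$$\mathbb E\operatorname{ent}(p)=\mathbb E[\varpi\log\varpi]+\mathbb E[\varpi q\log q]\le3\Theta+V.$$
This proves (10).

*Type 122.* Draw $(i,i'),(j,j')$, and take $U=(i,j,j')$ and $U'=(i,i',j')$. Put
$$D=x_{ij}-x_{ij'},\qquad\xi=\operatorname{clip}(\gamma D/12),\qquad p=\pi_i(1+\xi).$$
Exchanging $j$ and $j'$ reverses the signs of $D,\xi,\theta_j$. Splitting into even and odd parts within each pair gives
$$\mathbb E[p(g_j-g_{i'})]=\tfrac12\mathbb E[\pi_i(\xi+\theta_j)(g_j-g_{j'})],$$
$$\mathbb E[px_{ij'}]=\mathbb E[\pi_i\pi_jx_{ij}]-\tfrac12\mathbb E[\pi_i(\xi+\theta_j)D].$$
The first identity also uses $\mathbb E[\theta_i(g_i-g_{i'})]=\mathbb E[\pi_i\theta_j(g_j-g_{j'})]$.

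By (12) and (15), $\mathcal G_{122}\ge\eta\,\mathbb E[\pi_i\pi_jx_{ij}]+\mathbb E[\pi_iJ]$, where
$$J=6\theta_j(\theta_j+\xi)+\tfrac{1+\xi}2\hat\phi(D)+\tfrac{1-\xi}2\hat\phi(-D)-\tfrac\eta2(\xi+\theta_j)D.$$
Since $\hat\phi'\ge\eta$, the quantity $J$ is nondecreasing in $|D|$ on each half-line $\pm D\ge12/\gamma$. We may therefore bound it at $D=12\xi/\gamma$. With $u=\eta/\gamma\in(0,1]$, this gives
$$J\ge6\theta_j^2+6(1-u)\theta_j\xi+(11-6u)\xi^2\ge3(\theta_j^2+\xi^2).$$
Consequently,
$$\mathcal G_{122}\ge\eta\,\mathbb E[\pi_i\pi_jx_{ij}]+3\Theta+3\,\mathbb E[\pi_i\xi^2]. \tag{16}$$
As $\mathbb E\operatorname{ent}(p)\le\Theta+\mathbb E[\pi_i\xi^2]$, this proves (10).

*Type 111.* Draw $(i,i',i''),(j,j',j'')$, and take $U=(i,i',i'')$ and $U'=(i,i',j'')$. Let $q$ be the triangle weight of $-x_{ii''}$ among $-x_{ii''},-x_{ii'},-x_{i'i''}$. Define $\tilde q$ in the same way for the second class, and put $p=q\tilde q$. By (13),
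$$R_U-R_{U'}\ge h_{i''}-h_{j''}+\phi(x_{ii'}-x_{ii''})+\eta x_{ij''}.$$
The $h$ terms cancel in the weighted mean, by symmetry between the classes. Since $\tilde q$ is symmetric in $j,j''$, Lemma 3.2 gives $\mathbb E[px_{ij''}]=\mathbb E[px_{ij}]\ge0$. Averaging over permutations of $(i,i',i'')$ and using (14) gives
$$\mathcal G_{111}\ge4\,\mathbb E(q-1)^2\ge2\,\mathbb E\operatorname{ent}(p).$$

*Type 121.* Draw $(i,i'),(j,j')$, and take $U=(i,j,i')$ and $U'=(i,i',j)$. Put $G=g-h$ and
$$\Upsilon(s)=\phi(s-1)-\phi(-1)+\phi(1)-\phi(1-s).$$
Since $\Upsilon$ is increasing and $x_{ii'}\le0$, we have $R_U-R_{U'}\ge G_j-G_{i'}+\Upsilon(x_{ij})$.

For this type only, redefine
$$\pi_i=1+\tanh\big((G_i-G_{i'})/4\big)\le e^{(G_i-G_{i'})/4},$$
and take $p=\pi_i\pi_je^{\Upsilon(x_{ij})/2}\le\bar p_{121}$. Symmetry between the classes gives $\mathcal G_{121}\ge2\,\mathbb E[p\log p]$. Thus (10) follows if $\mathbb Ep\ge1$. By Lemma 3.2, it is enough to show that
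$$e^{\Upsilon(s)/2}\ge1+\beta s/2\quad\text{for }s\le1,\qquad\text{where }\beta=\Upsilon'(0).$$

This is trivial for $\beta s\le-2$, so assume $\beta s>-2$. We have $\Upsilon'\ge\gamma$ on $(-\infty,1]$ and $\Upsilon(s)\ge\beta s-\kappa s^2/2$. Hence $\Upsilon(s)\ge-4$ and $\beta s\le\Upsilon(s)+\Upsilon(s)^2/200$. The claim now follows from $e^{u/2}\ge1+u/2+e^{-2}u^2/8$, valid for $u\ge-4$.

**Step 4: equality.** We have proved (11). If $L=L^*$, then every $\mathcal G_{\mathsf t}$ vanishes. By (16), $\Theta=0$ and $\bar x=0$, so the classes collapse by Lemma 3.2. For $K=2$ this already gives $x=0$.

For $K\ge3$ we also have $V=0$, so every triangle of classes is equilateral. Hence $x$ is constant on negative pairs, and the constant is $\bar x=0$. ∎

### B.5 Proof of Theorem 3.4(b)

The hypothesis reads
$$\kappa\le(2\Lambda)^{-C_0}\gamma\eta,\qquad\Lambda=1+\kappa/\gamma+\log(\gamma/\eta).$$
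Suppose $L(Z)\le L^*$.

Let $\nu=N-b$, and let $\mathcal N$ be the union of types $122$ and $123$. In this subsection, $\mathbb E$ averages uniformly over indices, negative pairs or $\mathcal N$, as appropriate. The symbol $\|\cdot\|$ denotes the corresponding root mean square. On negative pairs put $\tilde x=x-\bar x$ and $X=\|\tilde x\|$. We must show that $\Delta=X=0$.

**Step 1: a variational inequality.** Call $p\ge0$ on $\mathcal N$ a *test density* if multiplying the uniform PMF on $\mathcal N$ by $p$ gives an element of $\Pi$. Then $p-1$ is orthogonal to additive arrays, so (5) gives
$$\mathbb E[\rho(R)+\phi(D)]\ge\mathbb E[p\phi(D)]-\mathbb E\operatorname{ent}(p).$$
By concavity, $-\mathbb E_{112}\delta\ge\eta\Delta$. On types $121$ and $111$, Taylor's theorem gives $\mathbb E_{\mathsf t}\delta\ge-C\kappa(X^2+\Delta)$. Each of these two types has at most $(b-1)/(\nu-1)\le1/(K-1)$ times the $P^*$-mass of $\mathcal N$. Therefore (3) implies
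$$\eta\Delta+\mathbb E[p\phi(D)]-\mathbb E\operatorname{ent}(p)\le C\kappa(X^2+\Delta)/K \tag{17}$$
for every test density. We also note that $\mathbb ED=0$ and $\mathbb ED^2\le4X^2$.

For $K\ge3$, test densities can be built by centering. Let $Y$ be a symmetric array on negative pairs. Write $\bar Y_i$ for its row means, $\bar Y_{[i]}$ for their mean over the class of $i$, and $\bar Y$ for the overall mean. Define
$$\alpha_i=\bar Y_i+\frac{\bar Y_{[i]}-\bar Y}{K-2}-\frac{\bar Y}2,\qquad Y^\circ_{ij}=Y_{ij}-\alpha_i-\alpha_j.$$
Direct summation shows that $Y^\circ$ has zero row sums. It is thus the orthogonal projection of $Y$ onto such arrays, and $\|Y^\circ\|\le\|Y\|$. In both the maximum norm and $\|\cdot\|$, the vector $\alpha$ is bounded by a constant times the vector of row means.

Apply this to $\tilde x$, writing $\tilde x_{ij}=w_{ij}+a_i+a_j$ with $w=\tilde x^\circ$. The entries of $w$ and $a$ are bounded by an absolute constant, and $\|a\|\lesssim X$. Put
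$$\chi_i=\langle z_i-v,v/|v|\rangle,\qquad W=\mathbb E\chi_i^2\le1,$$
with $\chi=0$ if $v=0$. By (6), the row means of $\tilde x$ are $|v|\chi_i+(o_i-\sigma^2)/K$. Lemma 3.2 gives
$$\|a\|^2\lesssim\Delta(W+1/K),\qquad X^2\lesssim\|w\|^2+\Delta(W+1/K). \tag{18}$$

Both $1+Y^\circ_{ij}$ and $1+Y^\circ_{ik}$ are test densities whenever they are nonnegative. For example, the third marginal of the first is correct because $\sum_i\sum_{j\ne k}Y^\circ_{ij}=-\sum_iY^\circ_{ik}=0$. Averaging over the unused index gives
$$\mathbb E[Y^\circ_{ij}D]=-\mathbb E[Y^\circ_{ik}D]=\frac\nu{\nu-1}\mathbb E[Yw]. \tag{19}$$

**Step 2: small curvature.** Let $c_0$ be a small absolute constant, take $C_0$ with $2^{-C_0}\le c_0$, and suppose $\kappa\le c_0\gamma$. Then $\eta\ge\gamma/2$ and $\kappa\le c_0\min\{\gamma,\gamma^2\}$.

If $K=2$, then $x\in[0,1]$ on negative pairs, so $X^2\le\bar x\le\Delta$. Taking $p=1$ in (17) gives $\gamma\Delta\lesssim\kappa\Delta$.

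If $K\ge3$, take $p=1+\theta w_{ij}$ with $\theta=c\min\{1,\gamma\}$. Equations (17)–(19) give
$$\gamma\Delta+\min\{\gamma,\gamma^2\}\|w\|^2\lesssim\kappa(\|w\|^2+\Delta).$$
In both cases $\Delta=X=0$ if $c_0$ is small enough. Fix such a $c_0$.

From now on $\kappa>c_0\gamma$, so the hypothesis gives $\eta\ge c_0(2\Lambda)^{C_0}$. Put $\ell=\Lambda+\log\eta$. Below, $o(1)$ refers to $C_0\to\infty$, uniformly in all other parameters. We have
$$1/\ell=o(1),\qquad \ell^m/\eta=o(1)\ \text{ for each fixed }m,\qquad\gamma+\kappa\le\ell\gamma,\qquad\log\gamma\le\ell.$$
For $s\in[0,1]$, we have $\phi(s)\ge\phi(s/\ell)\ge\gamma s/(2\ell)$. Hence, on any fixed bounded interval,
$$0\le\phi'\lesssim\ell\gamma,\qquad\phi(s)\gtrsim\gamma s/\ell\quad(s\ge0). \tag{20}$$
If $200K\le e^{\phi(1)}$, part (a) applies. We may therefore assume $K\ge e^{\gamma/(2\ell)}/200\ge\gamma^3$. In particular, $\kappa/K=o(1)$.

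**Step 3: every row of $\tilde x$ is small.** Fix $\theta\ge0$ with $\theta\|w\|_\infty\le1/4$, and let $n=\lceil\gamma\rceil$. For each anchor $i$, sort its negatives by $x_{ij}$. Cut this list into $n$ consecutive blocks with sizes in $[\nu/(2n),2\nu/n]$. All these sizes are at least three.

Put $u_j=1-\theta|w_{ij}|\in[3/4,1]$. For distinct $j,k$ in a block $\mathcal B$ of size $m$, set
$$Q'_{jk}=\frac1{m-2}\Big(u_j+u_k-\frac1{m-1}\sum_{l\in\mathcal B}u_l\Big)\in[0,6/m].$$
Set $Q'_{jk}=0$ otherwise. The symmetric matrix $Q'$ has row sums $u_j$. Writing $w^\pm$ for the positive and negative parts of $w$, also set
$$Q''_{jk}=2\theta\,w^+_{ij}w^-_{ik}\Big/\sum_lw^+_{il},$$
with $Q''=0$ if the denominator vanishes.

The matrix $Q'+Q''$ has zero diagonal, row sums $1+\theta w_{ij}$ and column sums $1-\theta w_{ik}$. Hence $p_{ijk}=(\nu-1)(Q'+Q'')_{jk}$ is a test density. Its first part is at most $12n$ and its second part has mean square at most one. By Jensen's inequality,
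$$\mathbb E\operatorname{ent}(p)\le\log\mathbb Ep^2\lesssim\ell.$$

The ranges of $x_{ij}$ over the blocks sum to at most two. By (20), the contribution of $Q'$ to $\mathbb E[p\phi(D)]$ is therefore at least $-C\ell\gamma/n\ge-C\ell$. On the support of $Q''$ we have $D=|w_{ij}|+|w_{ik}|+a_j-a_k$. Thus (17) and (20) give
$$\eta\Delta+\theta\Big(\frac{c\gamma}\ell\|w\|^2-C\ell\gamma\|w\|\|a\|\Big)\lesssim\ell.$$
Take first $\theta=0$, and then $\theta$ equal to a small absolute constant. Together with (18), this yields
$$\Delta\lesssim\ell/\eta,\qquad X^2\lesssim\ell^5/\eta. \tag{21}$$

Let $\zeta$ be the largest root mean square of a row of $\tilde x$, and let $\Sigma=\frac1N\sum_jz_jz_j^\top$. For every $i$,
$$\frac1N\sum_j\langle z_i,z_j\rangle^2\le\|\Sigma\|_F=\Big(\frac1{N^2}\sum_{j,k}\langle z_j,z_k\rangle^2\Big)^{1/2}\lesssim X+\Delta+K^{-1/2}.$$
Consequently $\zeta^4\lesssim\ell^5/\eta$, and so $\ell^m\zeta=o(1)$ for each fixed $m$. Also, $\|a\|_\infty\lesssim\zeta$, and all row means of $|w|$ are $O(\zeta)$.

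**Step 4: a local inequality.** Let $Y\ge0$ be symmetric and supported either on $\{w>0\}$ or on $\{w<0\}$. Suppose its row means are at most a small absolute constant $c_1$, chosen so that $|Y-Y^\circ|\le1$. We claim that
$$\eta\Delta+\frac\gamma\ell\,\mathbb E[Y|w|]\lesssim\kappa X^2+\|Y\|^2. \tag{22}$$

In the first case take $p=1+Y^\circ_{ij}$. Then $0\le p\le2+Y_{ij}$ and $\mathbb E\operatorname{ent}(p)\le\|Y\|^2$. Write $\phi(s)=\gamma s-B(s)$, so that $0\le B(s)\le\kappa s^2/2$. By (19),
$$\mathbb E[p\phi(D)]\ge\gamma\,\mathbb E[Yw]-\mathbb E[Y_{ij}B(D)]-4\kappa X^2.$$
Write $D=w_{ij}+e$, where $e=a_i+a_j-\tilde x_{ik}$. Since $B'$ is $\kappa$-Lipschitz and $B'(0)=0$,
$$B(D)\le B(w_{ij})+\kappa|w_{ij}||e|+\kappa e^2/2.$$
For fixed $i,j$, the mean of $|e|$ over $k$ is $O(\zeta)$. The bound on the row means of $Y$ gives $\mathbb E[Y_{ij}e^2]\lesssim X^2$. Therefore
$$\mathbb E[p\phi(D)]\ge\mathbb E\big[Y(\phi(w)-C\kappa\zeta w)\big]-C\kappa X^2.$$
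Since $\kappa\zeta=o(\gamma/\ell)$, equations (17) and (20) give (22).

In the second case take $p=1+Y^\circ_{ik}$ and write $D=|w_{ik}|+(\tilde x_{ij}-a_i-a_k)$ on the support of $Y_{ik}$. The same estimates apply with $j$ and $k$ exchanged.

**Step 5: conclusion.** Apply (22) to $Y=\ell^3w^+$ and to $Y=\ell^3w^-$, whose row means are $o(1)$. We obtain
$$\gamma\ell^2\|w\|^2\lesssim\ell\gamma X^2+\ell^6\|w\|^2.$$
Hence $\|w\|^2\lesssim X^2/\ell$, and (18) gives $X^2\lesssim\Delta(W+1/K)$. If $\Delta=0$, the proof is complete.

Suppose $\Delta>0$. Taking $Y=0$ in (22) gives $\eta\lesssim\kappa(W+1/K)$. Thus
$$W\gtrsim\frac\eta{\ell\gamma},\qquad W\ge\frac1\gamma,\qquad X^2\lesssim\Delta W. \tag{23}$$
Since $|\chi|\le2$,
$$W/2\le\int_{\sqrt{W/2}}^22t\,\mathbb P(|\chi|\ge t)\,dt\lesssim\ell\,\sup_{t>0}t^2\,\mathbb P(|\chi|\ge t).$$
So for some $t>0$, one of the sets $\{\chi\ge t\}$ and $\{\chi\le-t\}$ has relative size $\lambda$ with $\lambda t^2\gtrsim W/\ell$. Call this set $S$, and put $s_i=\mathbf 1_S(i)-\lambda$.

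Extend $w$ to all pairs of indices by the formula
$$w_{ij}=\tfrac{K-1}K\langle z_i,z_j\rangle+\tfrac1K-\bar x-a_i-a_j.$$
Because $\sum_is_i=0$, the sum of $s_is_jw_{ij}$ over all pairs equals $\frac{K-1}K|\sum_is_iz_i|^2$. Pairs in the same class contribute at most $Cb\sum_is_i^2\le CbN\lambda$ in absolute value. Dividing by $N\nu$ and using the zero row sums of $w$ on negative pairs, we get
$$\mathbb E[\mathbf 1_{S\times S}\,w]=\mathbb E[s_is_jw_{ij}]\ge|\mathbb E[s_iz_i]|^2-C\lambda/K\ge\lambda^2t^2-C\lambda/K.$$
The last step projects onto $v/|v|$ and uses $\mathbb E\chi=0$.

Now take $Y=\frac{c_1}{2\lambda}\mathbf 1_{S\times S}\mathbf 1(w>0)$. Its row means are at most $c_1$, and $\|Y\|\le1$. Since $1/K=o(W/\ell)$, the last display gives $\mathbb E[Yw]\gtrsim W/\ell$. By (22) and (23),
$$\gamma W/\ell^2\lesssim\kappa\Delta W+1.$$
Combining this with (21) and (23) gives
$$1\lesssim\ell^3\Delta+\frac{\ell^2}{\gamma W}\lesssim\frac{\ell^4}\eta=o(1).$$
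This is impossible when the absolute constant $C_0$ is large enough. ∎

### B.6 Proof of Proposition 3.5

Since $\psi$ is convex and not affine, some $s>0$ satisfies $\psi(s)+\psi(-s)>2\psi(0)$. Let $Y$ be the symmetric $K\times K$ matrix whose only nonzero entries above the diagonal are $Y_{12}=Y_{34}=1$ and $Y_{13}=Y_{24}=-1$, and whose diagonal is zero. It has zero row sums and operator norm at most two.

Add $\tau sY$ to the Gram matrix of the ETF. For $2\tau s\le1$, the result is positive semidefinite, with unit diagonal and rank at most $K-1$. It therefore defines a collapsed configuration in $\mathbb S^{d-1}$.

As $\varepsilon\to\infty$, the plan $P^*$ tends to the uniform PMF on $[N]^3_{\ne}$. Thus (4) with $F=0$ gives
$$\limsup_{\varepsilon\to\infty}\varepsilon(L-L^*)\le\mathbb E_{112}(\mathsf C-\mathsf C^*)-\mathbb E_{\rm unif}(\mathsf C-\mathsf C^*).$$
On each type, the argument of $\psi$ is perturbed symmetrically about its NC value. Hence $\mathbb E_{\mathsf t}(\mathsf C-\mathsf C^*)\ge0$. On type $123$, this mean is strictly positive and independent of $\tau$. Meanwhile,
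$$\mathbb E_{112}(\mathsf C-\mathsf C^*)\le\psi(T+s)+\psi(T-s)-2\psi(T).$$
The increments $\psi(T+s)-\psi(T)$ are negative and nondecreasing in $T$, so they converge. The last expression therefore tends to zero as $\tau\to0$, and the upper limit is negative for small $\tau$. ∎

### B.7 Proof of Proposition 3.6

For large $C_1$, the hypotheses force $K$ to be large and $\tau<1/7$. Put
$$\theta=\min\{1,1/\varepsilon\},\qquad s=\tfrac12\sqrt{\varepsilon\theta}\le\tfrac12.$$
Assign the value $\alpha=2+s$ to $\lfloor K/2\rfloor$ classes and $\alpha=2-s$ to the others.

Consider the $K\times K$ matrix with unit diagonal and off-diagonal entries $\tau\alpha_k\alpha_l-\beta$. Since $\alpha_k^2<7$, it is positive definite at $\beta=(1-7\tau)/(K-1)$. Increase $\beta$ until the matrix first becomes singular. It is then the Gram matrix of a collapsed configuration in $\mathbb S^{d-1}$. On $\mathcal A$, the argument of $\psi$ is at least $T-14$. Hence
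$$-\mathbb E_{112}\delta\lesssim e^{-1/\tau}/\varepsilon.$$

Give each sample the $\alpha$ value of its class. In (4) take $F_{ijk}=(\alpha_k-\alpha_j)/\varepsilon$, which satisfies $\mathbb E_{112}F=0$ and $|F|\le\sqrt{\theta/\varepsilon}$.

*Triplets with $t^*=0$.* Here $\delta+F=0$ unless the type is $123$ and $\alpha_j\ne\alpha_k$. By (1) and the hypothesis on $K$, these exceptional triplets have $P^*$-mass at least $1/4$. Use $\psi(t)=\log2-t/2+\log\cosh(t/2)$. On an exceptional triplet, the average of $e^{\delta+F}$ over the exchange of $j$ and $k$ is
$$\cosh(s^2/\varepsilon)\cosh(s\alpha_i)^{-1/\varepsilon}\le e^{\theta/32-3\theta/16}\le1-\theta/8.$$
Here we used $\alpha_i\ge3/2$ and $u^2/3\le\log\cosh u\le u^2/2$ for $|u|\le1$.

*Types $112$ and $121$.* Here $\mathsf C\ge\max\{0,\mathsf C^*-14\}$. Therefore
$$e^{-\mathsf C/\varepsilon+F}-e^{-\mathsf C^*/\varepsilon}\le e^{|F|}-1+\min\{1,14/\varepsilon\}\lesssim\theta e^{1/\sqrt\varepsilon}.$$
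There are $2|\mathcal A|$ such triplets. The normalizing constant $\sum e^{-\mathsf C^*/\varepsilon}$ of $P^*$ is at least $|\mathcal A|(K-1)2^{-1/\varepsilon}$.

Using $\log u\le u-1$ in (4), we conclude that
$$L-L^*\le\theta\Big(-\frac1{32}+\frac{C\,2^{1/\varepsilon}e^{1/\sqrt\varepsilon}}K+\frac{Ce^{-1/\tau}}{\min\{1,\varepsilon\}}\Big).$$
This is negative when $C_1$ is large enough. ∎

### B.8 Proof of Corollary 3.7

For the logistic cost,
$$M=\tfrac14,\qquad|\psi'(0)|=\tfrac12,\qquad|\psi'(T)|=\frac1{1+e^T},\qquad\Lambda\le1+\tfrac32T.$$
Also, $\psi(0)-\psi(T)\ge(1-2e^{-1/\tau})\log2$. For large $K$, Theorem 3.4(a) therefore covers every $\varepsilon$ up to the second entry of the first maximum.

If $K\ge1+1/\tau$, then $T\le1+1/\tau$, and Theorem 3.4(b) covers $\varepsilon\le\tau^Ce^{-1/\tau}$. If $K<1+1/\tau$, the first entry of the maximum is smaller than the second. This proves the first assertion.

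For the second assertion, put $k=\log_2K$. If $1/\varepsilon\le k-2\sqrt k$, then
$$2^{1/\varepsilon}e^{1/\sqrt\varepsilon}\le K(e/4)^{\sqrt k}\le K/C_1$$
for large $K$. The other hypothesis of Proposition 3.6 follows from $\varepsilon\ge Ce^{-1/\tau}$ and $\tau\le1/C$. ∎
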